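\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\Rhat{\widehat{R}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Training Deep Fr\'echet Neural Networks on Manifolds: Spurious Local Minima, and the Cut Locus as an Obstruction to Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Fr\'echet neural networks (DFNNs) predict non-Euclidean responses by minimizing a nonconvex Fr\'echet risk, and their theory presupposes a global minimizer. We study how the geometry of a complete Riemannian response manifold affects training. In dimension at least two, the empirical risk, as a function of the last hidden layer, is free of spurious local minima for all samples if and only if the manifold is Euclidean space. A ridge term and a variance penalty give a remedy: beyond a width independent of the sample size, every second-order stationary point with a well-conditioned output layer has small training error. We then ask whether a convex loss could be used instead. If the set of possible responses has two interior points joined by more than one shortest geodesic, no convex loss with finitely many outputs recovers a Fr\'echet mean for all distributions, however the outputs are decoded. This applies to every closed manifold. On the sphere $\Sph^q$, the least number of outputs with which a convex loss guarantees excess Fr\'echet risk $\eps$ has exact order $\eps^{-q/(q+1)}$.
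\end{abstract}

\section{Introduction}\label{sec:intro}

Directions, rotations, shapes and covariance matrices are common examples of responses that lie on Riemannian manifolds. The usual regression target for such data is the conditional Fr\'echet mean, which minimizes the expected squared geodesic distance to the response \citep{pm19}. A neural network can be aimed at this target in two ways.

The first is to put the geometry into the network. The deep Fr\'echet neural network (DFNN) of \citet{kcd25} applies global Fr\'echet regression to the last hidden layer and is trained by minimizing the Fr\'echet risk. Its approximation and generalization theory concerns global minimizers. Remark~4 of that paper leaves open the shape of the empirical risk landscape, including whether it has local minima. For a related architecture, \citet{zim26} prove convergence to stationary points, which does not determine how good those points are.

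The second is to train a network with Euclidean outputs under a convex loss, and to decode the outputs into a point of the manifold afterwards. Least squares on embedding coordinates \citep{lin17,izm25} and on squared distances to anchor points \citep{mlm26} are examples. A particular embedding may distort the geometry, and this is a main motivation for DFNNs. That objection does not exclude a better choice of loss and decoder.

We identify a geometric obstruction to each approach and give a remedy for each. For DFNNs, any departure from Euclidean space creates spurious local minima in dimension at least two. For convex losses, the obstruction is the cut locus, and it does not depend on the architecture.

Section~\ref{sec:method} describes the two training objectives, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Related work is reviewed in Appendix~\ref{sec:related}, and the proofs are in Appendices~\ref{sec:pf_land} and~\ref{sec:pf_convex}.

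\subsection*{Main Contributions}
The response space is a complete connected Riemannian manifold of dimension $q$, and $n$ is the sample size.
\begin{itemize}
\item For $q\ge2$, we show that the DFNN risk, as a function of the last hidden layer, is free of spurious local minima for all samples exactly when the manifold is $\R^q$. Otherwise there is a response with four values for which such minima occur at all widths from $3$ to $n/5$, with risk bounded away from zero (Theorem~\ref{thm:landscape}).
\item After a simple regularization, we bound the training error at all second-order stationary points where the output layer is well conditioned. The required width does not depend on $n$ (Theorem~\ref{thm:ridge}).
\item We prove that a manifold with a cut point admits no convex loss with finitely many outputs that is consistent for all distributions (Theorem~\ref{thm:cut}). For spherical caps, the threshold is exactly the hemisphere (Corollary~\ref{cor:cap}).
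\item We determine, up to constants depending on $q$, how many outputs a convex loss needs for worst-case excess risk $\eps$ on $\Sph^q$. The rotation group needs more than $\Sph^3$, although the two are locally isometric up to scale (Theorem~\ref{thm:sphere}).
\end{itemize}

\section{Training Objectives for Manifold-Valued Responses}\label{sec:method}

Let $(\Omega,d)$ be a smooth, complete, connected Riemannian manifold without boundary, of dimension $q\ge1$. If $y$ is not a cut point of $\omega$, then $d^2$ is smooth near $(\omega,y)$ and $\nabla_\omega d^2(\omega,y)=-2\log_\omega y$. For a compactly supported probability measure $P$, put
\[
M_P(\omega)=\int d^2(\omega,y)\,P(dy).
\]
The minimizers of $M_P$ are the Fr\'echet means of $P$. We call $\omega$ an $\eps$-mean if $M_P(\omega)\le\min M_P+\eps$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

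\subsection{The DFNN Risk}

Given a sample $(X_i,Y_i)_{i=1}^n$, let $g_i\in\R^k$ be the value of the last hidden layer at $X_i$. Let $\bar g$ and $\widehat\Sigma$ be the empirical mean and covariance of these features. For $\lambda\ge0$ define
\begin{gather*}
Z_{ij}=n^{-1}\{1+(g_i-\bar g)^\top(\widehat\Sigma+\lambda I)^{-1}(g_j-\bar g)\},\\
\omega_i\in\argmin_{\omega\in\Omega}\sum_{j=1}^nZ_{ij}\,d^2(\omega,Y_j),
\qquad
\Rhat_\lambda=\frac1n\sum_{i=1}^nd^2(\omega_i,Y_i).
\end{gather*}
The weights may be negative. Since each row of $Z$ sums to one, the objective defining $\omega_i$ is coercive and has a minimizer.

The empirical Fr\'echet risk of \citet{kcd25} is $\Rhat_0$, defined when $\widehat\Sigma$ is invertible. In this case $Z$ is the orthogonal projection $\Pi_V$ onto the span $V\subset\R^n$ of the constant vector $\one$ and the $k$ feature columns. We therefore regard $\Rhat_0$ as a function on the Grassmann manifold $\mathcal G_k$ of $(k+1)$-dimensional subspaces that contain $\one$. A local minimizer is \emph{spurious} if it is not global.

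\begin{remark}
Treating the features as free variables isolates the effect of the output layer. Suppose the $X_i$ are distinct and the last hidden layer is preceded by one or more ReLU layers of width at least $n$. The first layer can map the inputs to $n$ linearly independent vectors, and later layers can copy them. Every feature matrix with positive entries is then realized, and hence so is every $V\in\mathcal G_k$. The features depend continuously on the network parameters, so any parameter value that realizes a local minimizer on $\mathcal G_k$ is itself a local minimizer.
\end{remark}

\subsection{Convex Surrogates}

Let $A\subset\Omega$ be the set of possible responses. A \emph{convex surrogate with $N$ outputs} consists of a nonempty convex set $\mathcal U\subset\R^N$, a loss $\cL\colon\mathcal U\times A\to[0,\infty)$ that is convex in its first argument, and a decoder $\psi\colon\mathcal U\to\Omega$. A network $f$ is trained with the loss $\cL\{f(X),Y\}$ and predicts $\psi\{f(X)\}$. We assume no regularity of $\psi$, or of $\cL$ in its second argument.

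The surrogate is \emph{$\eps$-accurate on $A$} if, for every finitely supported probability measure $P$ on $A$ and every sequence $(u_m)$ in $\mathcal U$,
\begin{equation}\label{eq:accurate}
\E_P\cL(u_m,Y)\to\inf_u\E_P\cL(u,Y)
\quad\Longrightarrow\quad
\limsup_mM_P\{\psi(u_m)\}\le\min M_P+\eps.
\end{equation}
It is \emph{consistent} if it is $0$-accurate. Because $Y$ may be independent of $X$, Eq.~\eqref{eq:accurate} is necessary for surrogate risk minimization to guarantee excess Fr\'echet risk at most $\eps$. Let $N_\Omega(\eps)$ be the least number of outputs of a convex surrogate that is $\eps$-accurate on $\Omega$.

\section{Theoretical Results}\label{sec:theory}

We begin with the DFNN risk. The following condition refers to a given value of the features.

\begin{assumption}\label{ass:regular}
Each $\omega_i$ is unique. All pairs $(\omega_i,Y_j)$ lie in a compact set $\cK\subset\Omega\times\Omega$ that contains no pair of mutual cut points. For some $\mu\in(0,1]$ and all $i$,
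\[
H_i=\frac12\sum_jZ_{ij}\,\nabla_\omega^2d^2(\omega_i,Y_j)\succeq\mu I.
\]
\end{assumption}

Apart from uniqueness, Assumption~\ref{ass:regular} is a quantitative form of conditions (S1) and (S2), under which \citet{kcd25} differentiate through the output layer on the sphere. It makes the risk smooth near the given features. Our first result shows that this regularity does not prevent spurious minima.

\begin{theorem}\label{thm:landscape}
Let $q\ge2$.
\begin{enumerate}
\item[(i)] If $\Omega$ is isometric to $\R^q$, then for every sample and every $k<n$, each local minimizer of $\Rhat_0$ on $\mathcal G_k$ is global.
\item[(ii)] Otherwise there are four points of $\Omega$ and constants $c,C>0$ with the following property. Let $Y_1,\dots,Y_n$ be independent and uniform on these points. With probability at least $1-Ce^{-cn}$, for all $3\le k\le n/5$, the minimum of $\Rhat_0$ on $\mathcal G_k$ is zero and there is a local minimizer with $\Rhat_0\ge c$. At this local minimizer Assumption~\ref{ass:regular} holds with $\mu=1/2$.
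\end{enumerate}
In (ii), the four points can be chosen in any neighborhood of a point at which the curvature tensor is nonzero.
\end{theorem}

Part (i) is classical \citep{bh89}. The mechanism behind part (ii) is as follows. The output layer normalizes every feature, including those that carry no information. Turning such a feature toward a useful direction improves some predictions but adds noise to others. In Euclidean space the gain is twice the cost. On other manifolds the gain and the cost are measured at different points, and the cost can be the larger.

This suggests allowing uninformative features to shrink to zero. A second-order stationary point is one with zero gradient and positive semidefinite Hessian.

\begin{theorem}\label{thm:ridge}
For every $a>0$ and every $\cK$ as in Assumption~\ref{ass:regular}, there is $C=C(\Omega,\cK,a)$ such that the following holds for every sample and all $\lambda,\mu\in(0,1]$. Let $k>C(\mu\lambda^2)^{-1/a}$. If $(g_1,\dots,g_n)$ satisfies Assumption~\ref{ass:regular} and is a second-order stationary point of $\Rhat_\lambda+\lambda\tr\widehat\Sigma$, then
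\[
\Rhat_\lambda\le C\mu^{-1/2}\lambda^{1/4}.
\]
\end{theorem}

For fixed $\cK$ and $\mu$, training error $\eps$ at all such points is thus guaranteed at a width that is independent of $n$ and grows more slowly than every power of $1/\eps$.

We next ask whether the nonconvex objective can be avoided altogether.

\begin{theorem}\label{thm:cut}
Suppose that two interior points of $A\subset\Omega$ are joined by more than one minimizing geodesic. Then no convex surrogate with finitely many outputs is consistent on $A$. In particular, $N_\Omega(0)=\infty$ if $\Omega$ has a cut point, and hence for every compact $\Omega$.
\end{theorem}

No symmetry or genericity of the metric is assumed, and the two points may be conjugate. Theorem~\ref{thm:cut} covers spheres, tori, rotation groups, Grassmannians and planar shape spaces. On the sphere its hypothesis is sharp.

\begin{corollary}\label{cor:cap}
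A closed cap in $\Sph^q$ admits a consistent convex surrogate with finitely many outputs if and only if its radius is at most $\pi/2$. In that case $q$ outputs suffice.
\end{corollary}

The positive case includes the square-root compositions analyzed by \citet{kcd25}. It also shows that nonuniqueness of means is not the obstruction, since distributions on a closed hemisphere can have several means. When consistency is impossible, the question becomes how many outputs a given accuracy costs.

\begin{theorem}\label{thm:sphere}
\begin{enumerate}
\item[(i)] For every $q\ge1$ there are $c_q,C_q>0$ such that, for all sufficiently small $\eps>0$,
\[
c_q\,\eps^{-q/(q+1)}\le N_{\Sph^q}(\eps)\le C_q\,\eps^{-q/(q+1)}.
\]
The surrogate attaining the upper bound satisfies Eq.~\eqref{eq:accurate} for every Borel probability measure $P$.
\item[(ii)] On $\mathrm{SO}(3)$, with the rotation angle as distance, $N_{\mathrm{SO}(3)}(\eps)\ge c\,\eps^{-1}\{\log(1/\eps)\}^{-1/2}$ for all sufficiently small $\eps>0$.
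\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:anchors}
A rule that selects among fixed anchor points of a compact manifold needs order $\eps^{-q/2}$ anchors, as point masses show. This many suffice: the functions $M_P$ are uniformly semiconcave, so a $\sqrt\eps$-net contains a $C\eps$-mean, and least squares recovers $M_P$ on the net. On spheres, Theorem~\ref{thm:sphere} replaces the exponent $q/2$ by one that is less than $1$ in every dimension. The optimal loss is explicit. It combines least squares at coarse scales with quantile losses at fine scales.
\end{remark}

\section{Discussion}\label{sec:disc}

Two familiar properties of least squares can fail for Fr\'echet regression. In dimension at least two, a DFNN landscape without spurious minima characterizes Euclidean space. A consistent convex loss with a fixed number of outputs requires the absence of cut points. On a closed manifold, a method that is to be consistent for all distributions must therefore give up convexity or let its output layer grow.

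The results have limits. The minima in Theorem~\ref{thm:landscape} are not isolated, their risk may be small, and we do not show that a random initialization is likely to reach them. Theorem~\ref{thm:ridge} concerns training error with free features, and it does not show that gradient descent preserves Assumption~\ref{ass:regular}. The lower bounds for convex losses are worst-case statements over all distributions, including those with several means. The exponent for $\mathrm{SO}(3)$ lies between $1$ and $3/2$ by Theorem~\ref{thm:sphere} and Remark~\ref{rem:anchors}, and its value remains open.

\appendix

\section{Detailed Review of Related Work}\label{sec:related}

\subsection{Optimization Landscapes}
For Euclidean responses, minimizing $\Rhat_0$ is principal component analysis, whose landscape was described by \citet{bh89}. \citet{ga25} study training under squared loss when the last layer is solved in closed form. \citet{zu26} study the computation of a Fr\'echet mean with fixed signed weights, which is the inner problem of a DFNN. The proof of Theorem~\ref{thm:ridge} uses the principle that a rank-deficient second-order point of a factorized problem is stationary for the unfactorized one \citep{bm05,bmp08}. Here the unfactorized problem is itself nonconvex, so a further argument is needed.

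\subsection{Convex Surrogates}
The least dimension of a consistent convex surrogate was introduced for finite losses by \citet{ra16}; see \citet{zh26} for a recent application. Lemma~\ref{lem:flat} below is a version of the argument of \citet{ra16}, \citet{aa15} and \citet{ffw21}. The bound on the affine dimension of tied predictions, used in Lemma~\ref{lem:dom}, also comes from that work. For manifold-valued responses, \citet{ru18} obtain consistency through least squares in an infinite-dimensional Hilbert space. \citet{hl26} study how common nonunique Fr\'echet means are. Theorem~\ref{thm:cut} needs more than nonuniqueness, namely ties of arbitrarily large affine dimension. We know of no earlier version of Theorem~\ref{thm:cut} or~\ref{thm:sphere}.

\subsection{Approximation on Spheres}
The upper bound in Theorem~\ref{thm:sphere} combines dyadic piecewise polynomial approximation \citep{bs67} with the fact, familiar from data streams, that quantiles determine frequencies approximately \citep{ch08}. The lower bound uses localized test functions, as do lower bounds for sums of distances on spheres \citep{wa90}.

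\section{Proofs for the DFNN Landscape}\label{sec:pf_land}

\subsection{Proof of Theorem~\ref{thm:landscape}}

In $\R^q$ we have $\omega_i=\sum_j(\Pi_V)_{ij}Y_j$, so $\Rhat_0(V)=\mathrm{const}-\tr(\Pi_VS)$ for a symmetric matrix $S$ with $S\one=0$. At a critical point, $V$ is invariant under $S$. Unless $V\ominus\one$ carries the $k$ largest eigenvalues of $S$ on $\one^\perp$, rotating one of its eigenvectors toward a better one strictly lowers the risk. This proves (i). We prove (ii) in four steps.

\medskip\noindent\emph{Step 1: four points.} We find a point $y_4$ and an arbitrarily short geodesic segment, with endpoints $y_1,y_3$ and midpoint $y_2$, such that none of $y_1,y_2,y_3$ is a cut point of $y_4$ and, with $v_j=\log_{y_4}y_j$:
\begin{enumerate}
\item[(a)] $v_1-2v_2+v_3\ne0$;
\item[(b)] $\log_{y_j}y_4$ is not tangent to the segment, for $j=1,2,3$;
\item[(c)] $v_3-v_1$ and $v_1+v_2+v_3$ are linearly independent.
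\end{enumerate}

Suppose first that the curvature is nonzero at some point, and take this point as $y_4$. In normal coordinates at $y_4$, the Christoffel symbols do not vanish identically on any neighborhood of the origin. So there are $y_2\ne y_4$, arbitrarily close to $y_4$, and a geodesic through $y_2$ with nonzero coordinate acceleration at $y_2$. As $q\ge2$, its direction can be taken nonradial. On short segments centered at $y_2$, the acceleration gives (a), and the nonradial direction gives (b) and (c).

If $\Omega$ is flat, it is a quotient of $\R^q$ by a nontrivial discrete group acting freely. The Voronoi cell of $0$ in its orbit has a facet, shared with the cell of another orbit point $z'$. Choose $z$ in the relative interior of this facet and off the line through $0$ and $z'$. Let $y_4$ and $p$ be the images of $z$ and $0$ in $\Omega$. Exactly two minimizing geodesics lead from $y_4$ to $p$, and their initial vectors $\alpha,\alpha'$ are linearly independent. Near $p$, the cut locus of $y_4$ is a hyperplane. Take a short segment that crosses it at $p$, is parallel to neither geodesic, and has $y_1$ on one side and $y_2,y_3$ on the other. As the segment shrinks, $v_1\to\alpha$ and $v_2,v_3\to\alpha'$, after relabeling $\alpha,\alpha'$ if necessary. This gives (a)--(c).

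\medskip\noindent\emph{Step 2: a reduced problem.} For a positive probability vector $\pi$, let $\cC=\R^4$ with $\ip f{f'}=\sum_s\pi_sf_sf_s'$. Let $U\subset\cC$ be a hyperplane that contains $\one$, with unit normal $h$. Row $s$ of the projection onto $U$ is the vector $w_s$ with entries $w_{sj}=\delta_{sj}-h_s\pi_jh_j$. Let $\Lambda_s=(\log_{y_s}y_j)_{j=1}^4$, on which linear maps of $\cC$ act componentwise. Then
\begin{equation}\label{eq:crit}
\sum_jw_{sj}\log_{y_s}y_j=-h_s\ip h{\Lambda_s}.
\end{equation}
The \emph{base configuration} has uniform $\pi$ and $U=\{f:f_1-2f_2+f_3=0\}$. There, by (a),
\begin{equation}\label{eq:base}
\ip h{\Lambda_s}=0\quad(s\le3),\qquad h_4=0,\qquad \ip h{\Lambda_4}\ne0.
\end{equation}
Moreover,
\begin{equation}\label{eq:span}
\text{for each $s$, the components of $\Lambda_s$ project onto a spanning set of the plane $U\ominus\one$.}
\end{equation}
Indeed, $f_3-f_1$ and $f_4-f_2$ are coordinates on $U$ modulo constants. Their values on the projection of $\Lambda_s$ onto $U$ are two linearly independent tangent vectors, by (b) for $s\le3$ and by (c) for $s=4$.

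By Eqs.~\eqref{eq:crit} and \eqref{eq:base}, $y_s$ is a critical point of $F_s=\sum_jw_{sj}d^2(\cdot,y_j)$. For $s=4$ this function is $d^2(\cdot,y_4)$. For $s\le3$ it involves only $y_1,y_2,y_3$, with fixed weights that sum to one. If the segment has length $\ell$, then $F_s(\omega)=d^2(\omega,y_2)+O\{\ell\,d(\omega,y_2)+\ell^2\}$. All minimizers thus lie within $O(\ell)$ of $y_2$, where $\frac12\nabla^2F_s=I+O(\ell^2)$. Fix $\ell$ so small that each $y_s$ is the unique minimizer of $F_s$, with $H_s=\frac12\nabla^2F_s(y_s)\succeq\frac34I$.

Now let the weights $w$ vary near $w_s$, and replace $y_2$ by a nearby point $y_2'$. By coercivity and the implicit function theorem, the minimizer remains unique, varies smoothly, and has $H_s\succeq\frac12I$. Let $\varphi_s(w)$ be its squared distance from the $s$th response. At the base configuration,
\begin{equation}\label{eq:phi}
\varphi_s=0,\qquad D\varphi_s=0,\qquad
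D^2\varphi_s[\dot w,\dot w]=2\Big|H_s^{-1}\sum_j\dot w_j\log_{y_s}y_j\Big|^2.
\end{equation}
Define the reduced risk $r(U)=\sum_s\pi_s\varphi_s(w_s)$. Write $h\otimes f$ for the map $x\mapsto\ip fx h$. A tangent direction at $U$ changes the projection by $h\otimes f+f\otimes h$, with $f\in U\ominus\one$. By Eq.~\eqref{eq:phi}, the Hessian of $r$ at the base configuration is at least a positive multiple of
\[
Q_0(f)=\sum_s\pi_s\big|h_s\ip f{\Lambda_s}+f_s\ip h{\Lambda_s}\big|^2.
\]
The term $s=2$ alone is positive definite, by Eqs.~\eqref{eq:base} and \eqref{eq:span}.

\medskip\noindent\emph{Step 3: a perturbation.} It follows that, for $\zeta=(\pi,y_2')$ near its base value, $r$ has a nondegenerate local minimizer $U(\zeta)$ that depends continuously on $\zeta$. We claim that $r\{U(\zeta)\}>0$ if $y_2'$ is off the segment. Otherwise Eq.~\eqref{eq:crit}, written for the perturbed points, vanishes for every $s$. For $s=4$ this forces $h_4=0$, since $\ip h{\Lambda_4}$ remains nonzero. For $s=2$ it then says that $\log_{y_2'}y_1$ and $\log_{y_2'}y_3$ point in opposite directions. So $y_2'$ lies on the short geodesic from $y_1$ to $y_3$, a contradiction.

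\medskip\noindent\emph{Step 4: arbitrary width.} Consider a sample with values $y_1,y_2',y_3,y_4$ in proportions $\pi$, and let $s(i)$ be the class of observation $i$. Give $\R^n$ the inner product $n^{-1}\sum_if_if_i'$, and identify $\cC$ with the span of the class indicators $\one_1,\dots,\one_4$. Any $V\supset\cC$ has zero risk, so the global minimum is zero for $k\ge3$.

Put $U=U(\zeta)$. Let $\cN\subset\mathcal G_k$ be the submanifold of spaces $U\oplus E$ with $E\perp\cC$ and $\dim E=k-2$. Near $\cN$,
\[
\Rhat_0(V)=\frac1n\sum_i\varphi_{s(i)}\{w(i)\},\qquad w_j(i)=(\Pi_V\one_j)_i,
\]
and $\Rhat_0=r(U)$ on $\cN$. A tangent vector to $\mathcal G_k$ at $V$ is a linear map $T\colon V\ominus\one\to V^\perp$, extended by zero. Along the curve $e^{t(T-T^*)}V$, at $t=0$, we have $\Pi'=T+T^*$ and $\|\Pi''\|\le C\|T\|^2$, in Hilbert--Schmidt norm.

At $V\in\cN$, the gradient $D\varphi_{s(i)}\{w(i)\}$ depends only on $s(i)$. Hence the first derivative of $\Rhat_0$ depends only on the compression of $T$ to $\cC$. This compression is a tangent vector for the reduced problem, at its critical point $U$. So every point of $\cN$ is critical.

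Now choose $E$ to consist of vectors supported on class $4$, which is possible if $k-1\le n\pi_4$. The tangent vectors to $\cN$ at $V=U\oplus E$ are the maps $E\to(\cC\oplus E)^\perp$. A normal vector therefore has the form
\[
T=h\otimes f+T_1+h\otimes e,\qquad f\in U\ominus\one,\quad T_1\colon U\ominus\one\to(\cC\oplus E)^\perp,\quad e\in E.
\]
The second derivative of $\Rhat_0$ is $n^{-1}\sum_i\{D^2\varphi_{s(i)}[w'(i),w'(i)]+D\varphi_{s(i)}w''(i)\}$. Both $n^{-1}\sum_i|w'(i)|^2$ and $n^{-1}\sum_i|w''(i)|$ are at most $C\|T\|^2$. By Eq.~\eqref{eq:phi}, the second derivative is thus at least
\[
c\,Q(T)-o(1)\|T\|^2,\qquad Q(T)=\frac1n\sum_i\big|\{(T+T^*)\Lambda_{s(i)}\}_i\big|^2,
\]
where $o(1)\to0$ as $\zeta$ tends to its base value, uniformly in $n$ and $k$. We have
\[
(T+T^*)\Lambda_s=(h\otimes f+f\otimes h)\Lambda_s+T_1\Lambda_s+\ip h{\Lambda_s}e.
\]
The restrictions of these three terms to any one class are mutually orthogonal. Therefore
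\[
Q(T)=Q_0(f)+\frac1n\sum_i\big|(T_1\Lambda_{s(i)})_i\big|^2+|\ip h{\Lambda_4}|^2\|e\|^2.
\]
The three summands are at least $c\|f\|^2$, $c\|T_1\|^2$ and $c\|e\|^2$. The first bound was shown in Step~2. The second follows by applying Eq.~\eqref{eq:span} to each functional $x\mapsto(T_1x)_i$ on $U\ominus\one$. The third follows from Eq.~\eqref{eq:base}. All three rest on open conditions in the four-dimensional space $\cC$, so they hold for $\zeta$ near its base value, with $c$ independent of $n$ and $k$.

For $\zeta$ in a fixed neighborhood of its base value, the Hessian at $V$ is thus positive definite on the normal space of the critical manifold $\cN$. By Taylor's theorem in the normal directions, $V$ is a local minimizer. Finally, fix $y_2'$ in this neighborhood and off the segment. For $\pi$ close enough to uniform, $r\{U(\zeta)\}\ge c$ and $\pi_4\ge1/5$. By Hoeffding's inequality, the sample proportions are this close with probability at least $1-Ce^{-cn}$. \qed

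\subsection{Proof of Theorem~\ref{thm:ridge}}

Put $e_i=\log_{\omega_i}Y_i$, and let $B$ be the symmetric part of the matrix with entries $(2/n)\ip{H_i^{-1}e_i}{\log_{\omega_i}Y_j}$. Implicit differentiation gives $\dot\omega_i=H_i^{-1}\sum_j\dot Z_{ij}\log_{\omega_i}Y_j$. So the derivative of the risk in a symmetric direction $\dot Z$ is $-\tr(B\dot Z)$. The first-order conditions for the $\omega_i$ give $\tr(BZ)=0$. With $W=I-Z$, which satisfies $0\preceq W\preceq I$ and $W\one=0$, we obtain
\begin{equation}\label{eq:trace}
\tr(W^{1/2}BW^{1/2})=\tr B=\frac2n\sum_i\ip{H_i^{-1}e_i}{e_i}.
\end{equation}

Near $\cK$, the function $d^2$ agrees with a smooth function of compact support. A partition of unity and Fourier series in $y$ give $d^2(\omega,y)=\sum_ma_m(\omega)b_m(y)$ near $\cK$, where $|b_m|\le1$ and $\|a_m\|_{C^2}$ decays faster than every power of $m$. Thus $B$ is a sum of matrices of rank at most two and norm at most $C\mu^{-1}\|a_m\|_{C^2}$. Its singular values satisfy
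\begin{equation}\label{eq:sing}
s_m(B)\le C_a\,\mu^{-1}m^{-a}\quad\text{for every }a>0.
\end{equation}
Since $\|Z\|_{\rm op}\le1$, the same expansion gives $n^{-1}\sum_i\|H_i\|_{\rm op}\le C$.

Let $G$ have rows $n^{-1/2}(g_i-\bar g)^\top$, and put $K=GG^\top$. Then $Z=n^{-1}\one\one^\top+K(K+\lambda I)^{-1}$ and $\tr\widehat\Sigma=\tr K$, so $\dot Z=\lambda^{-1}W\dot KW$. The derivative of the penalized objective is therefore $\tr(S\dot K)$, where $S=\lambda I-\lambda^{-1}WBW$.

Stationarity gives $SG=0$. So $\lambda^2$ is an eigenvalue of $WBW$ with multiplicity at least $\operatorname{rank}G$. By Eq.~\eqref{eq:sing}, $\operatorname{rank}G\le\{C_a/(\mu\lambda^2)\}^{1/a}<k$. Choose a unit vector $b$ with $Gb=0$. For $x\perp\one$, the path $G+txb^\top$ replaces $K$ by $K+t^2xx^\top$. The second-order condition then gives $x^\top Sx\ge0$, and hence $WBW\preceq\lambda^2I$.

Let $\gamma=\lambda^{4/3}$. Split a unit vector as $x=x_1+x_2$, according to the eigenvalues of $W$ that are at least $\gamma$ and less than $\gamma$. Then $W^{1/2}x_1=Wx_1'$ with $|x_1'|^2\le1/\gamma$, and $|W^{1/2}x_2|\le\sqrt\gamma$. Consequently,
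\[
x^\top W^{1/2}BW^{1/2}x\le\lambda^2/\gamma+3\sqrt\gamma\,s_1(B)\le C\mu^{-1}\lambda^{2/3}.
\]
Together with Eq.~\eqref{eq:sing} for the exponent $4$, this bounds the trace in Eq.~\eqref{eq:trace} by
\[
C\mu^{-1}\sum_m\min(\lambda^{2/3},m^{-4})\le C\mu^{-1}\lambda^{1/2}.
\]
By the Cauchy--Schwarz inequality, $(n^{-1}\sum_i|e_i|)^2\le\frac12(\tr B)\,n^{-1}\sum_i\|H_i\|_{\rm op}\le C\mu^{-1}\lambda^{1/2}$. The $|e_i|$ are bounded because $\cK$ is compact, so $\Rhat_\lambda\le Cn^{-1}\sum_i|e_i|$, and the result follows. \qed

\section{Proofs for Convex Surrogates}\label{sec:pf_convex}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:flat}
Let a convex surrogate with $N$ outputs be $\eps$-accurate on $A$, and let $P$ have finite support $F\subset A$. There are $\omega_0\in\Omega$ and vectors $b_y\in\R^N$, $y\in F$, with $\sum_yP_yb_y=0$, such that $\omega_0$ is an $\eps$-mean of every probability measure $Q$ on $F$ with $\sum_yQ_yb_y=0$.
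\end{lemma}

\begin{proof}
Extend each $\cL(\cdot,y)$ by $+\infty$ outside $\mathcal U$. For proper convex functions with a common domain, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained \citep[Theorem~16.4]{ro70}. Applied at $0$, this gives affine functions $l_y\le\cL(\cdot,y)$, with slopes $b_y$, such that $\sum_yP_yl_y$ is the constant $\inf_u\E_P\cL(u,Y)$.

Let $(u_m)$ be a minimizing sequence for $P$. Then $\cL(u_m,y)-l_y(u_m)\to0$ for each $y\in F$. If $\sum_yQ_yb_y=0$, then $\sum_yQ_yl_y$ is a constant lower bound for $\E_Q\cL(\cdot,Y)$, so $(u_m)$ is also minimizing for $Q$. By Eq.~\eqref{eq:accurate}, the sequence $\psi(u_m)$ is bounded, and any of its limit points can serve as $\omega_0$.
\end{proof}

The next lemma says that, if a consistent surrogate exists, every randomized prediction can be replaced by one with boundedly many values that is at least as good against every response.

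\begin{lemma}\label{lem:dom}
Let a convex surrogate with $N$ outputs be consistent on a compact set $A$. For every compactly supported probability measure $\nu_0$ on $\Omega$, there is a probability measure $\nu$ with at most $N+1$ support points such that
\[
\int d^2(\omega,y)\,\nu(d\omega)\le\int d^2(\omega,y)\,\nu_0(d\omega)\quad\text{for all }y\in A.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a closed ball that contains the support of $\nu_0$ and all means of distributions on $A$. Fix a finite set $F\subset A$ and $\tau>0$. Put $\Phi(\omega)=(d^2(\omega,y))_{y\in F}$ and $z^0=\int\Phi\,d\nu_0$. Let $z$ minimize $\sum_{y\in F}\exp\{(z_y-z_y^0)/\tau\}$ over the compact convex hull of $\Phi(\mathcal B)$. Comparison with $z^0$ gives $z_y\le z_y^0+\tau\log|F|$.

Normalize the gradient at $z$ to a probability vector $P$, all of whose entries are positive. Then $z$ minimizes $\sum_yP_yz_y$ over the convex hull. It is therefore a convex combination of vectors $\Phi(\omega)$ at means $\omega$ of $P$.

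Take $\omega_0$ and $b_y$ from Lemma~\ref{lem:flat}. Let $\delta\in\R^F$ be small, with $\sum_y\delta_yb_y=0$. After normalization, both $P+\delta$ and $P-\delta$ have $\omega_0$ as a mean. For any mean $\omega$ of $P$, it follows that $\pm\delta^\top\{\Phi(\omega)-\Phi(\omega_0)\}\ge0$. So all these vectors $\Phi(\omega)$ lie in an affine space of dimension at most $N$. By Carath\'eodory's theorem, $z=\int\Phi\,d\nu$ for a measure $\nu$ on at most $N+1$ points of $\mathcal B$. Now let $F$ increase to a dense subset of $A$, let $\tau\log|F|\to0$, and take a weak limit of these measures.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cut}}

Let $a,b$ be the two points and $D=d(a,b)$. We may replace $A$ by the union of two small closed balls around them. Suppose that a consistent surrogate with $N$ outputs exists. For a nonempty compact set $\Gamma\subset T_a\Omega\times T_b\Omega$, put
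\[
h_\Gamma(v,\xi)=\min_{(\alpha,\beta)\in\Gamma}\{\ip\alpha v+\ip\beta\xi\}.
\]
Call $\Gamma$ \emph{reducible} if, for every compactly supported probability measure $\nu_0$ on $T_a\Omega$, there is a probability measure $\nu$ with at most $N+1$ support points such that
\begin{equation}\label{eq:red}
\E_\nu v=\E_{\nu_0}v,\qquad
\E_\nu|v|^2\le\E_{\nu_0}|v|^2,\qquad
\E_\nu h_\Gamma(v,\xi)\le\E_{\nu_0}h_\Gamma(v,\xi)\ \text{ for all }\xi.
\end{equation}
We use the following compactness fact twice. A sequence of probability measures with at most $N+1$ support points and bounded second moments has a weakly convergent subsequence. Its limit has at most $N+1$ support points, and $|v|$ is uniformly integrable along it.

\medskip\noindent\emph{Step 1: passing to the tangent spaces.} Let $\Gamma_0$ be the set of pairs $(-\gamma'(0),\gamma'(1))$ over minimizing geodesics $\gamma\colon[0,1]\to\Omega$ from $a$ to $b$. It is compact and has at least two points. The first variation formula gives
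\begin{equation}\label{eq:firstvar}
\frac{d^2(\exp_atv,\exp_bt\xi)-D^2}{2t}\to h_{\Gamma_0}(v,\xi)\quad\text{as }t\downarrow0,
\end{equation}
locally uniformly. For the upper bound, vary the endpoints of each $\gamma$. For the lower bound, vary the endpoints of minimizing geodesics between the perturbed points; these converge along subsequences to minimizing geodesics from $a$ to $b$. By the triangle inequality, the left side of Eq.~\eqref{eq:firstvar} is always at least $-D(|v|+|\xi|)$.

Given $\nu_0$, apply Lemma~\ref{lem:dom} to its image under $v\mapsto\exp_atv$. Write each support point $\omega$ of the resulting measure as $\exp_atv$ with $|v|=d(a,\omega)/t$. This defines a measure $\nu^t$ on $T_a\Omega$. Taking $y=a$ bounds its second moment by that of $\nu_0$. Let $\nu$ be a weak limit as $t\downarrow0$.

Taking $y=\exp_atz$ and using Fatou's lemma gives $\E_\nu|v-z|^2\le\E_{\nu_0}|v-z|^2$ for all $z\in T_a\Omega$. This implies the first two relations in Eq.~\eqref{eq:red}. Taking $y=\exp_bt\xi$ gives the third, by Eq.~\eqref{eq:firstvar}, the lower bound just noted, uniform integrability and Fatou's lemma. So $\Gamma_0$ is reducible.

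\medskip\noindent\emph{Step 2: passing to a face.} Let $\Gamma$ be reducible, and let $\Gamma'\subset\Gamma$ be the set on which the minimum defining $h_\Gamma(v_0,\xi_0)$ is attained. As $s\to\infty$,
\[
h_\Gamma(sv_0+v,s\xi_0+\xi)-s\,h_\Gamma(v_0,\xi_0)\to h_{\Gamma'}(v,\xi).
\]
These functions share a Lipschitz constant, so the convergence is locally uniform. Apply Eq.~\eqref{eq:red} to the translate of $\nu_0$ by $sv_0$, translate the resulting measure back, and take a weak limit. The first two relations in Eq.~\eqref{eq:red} are jointly invariant under translation. Hence $\Gamma'$ is reducible.

\medskip\noindent\emph{Step 3: a smallest face is round.} Among the reducible subsets of $\Gamma_0$ with at least two points, choose $\Gamma$ of least affine dimension $j\ge1$. By Step~2, every proper exposed face of its convex hull is a single point of $\Gamma$. Every relative boundary point of the hull lies in such a face, so the whole relative boundary belongs to $\Gamma$.

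On the other hand, $|\alpha|=|\beta|=D$ on $\Gamma_0$. So $\Gamma$ lies on a round sphere within its affine span. A ray from a relative interior point of the hull meets this sphere exactly once, and it also meets the relative boundary. Hence $\Gamma$ is the whole sphere:
\[
\Gamma=\{(\alpha_0+J_1e,\ \beta_0+J_2e):e\in\R^j,\ |e|=1\}
\]
for linear maps $J_1,J_2$. Comparing $e$ with $-e$ in $|\alpha_0+J_1e|=D$ shows that $|J_1e|$ is constant on unit vectors. The constant is positive, because distinct geodesics from $a$ have distinct initial velocities. So $J_1$ is a positive multiple of an isometric embedding, and the same argument at $b$ applies to $J_2$. We have
\[
h_\Gamma(v,\xi)=\ip{\alpha_0}v+\ip{\beta_0}\xi-|J_1^\top v+J_2^\top\xi|.
\]
Identify the range of $J_1$ isometrically with $\R^j$. Take $\nu_0$ on this subspace, and project the measure $\nu$ of Eq.~\eqref{eq:red} orthogonally onto it. The linear terms cancel because the means agree, and $J_2^\top$ is onto. So for every compactly supported $\nu_0$ on $\R^j$, there is a finitely supported $\nu$ on $\R^j$ with
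\begin{equation}\label{eq:model}
\E_\nu|x|^2\le\E_{\nu_0}|x|^2,\qquad \E_\nu|x-z|\ge\E_{\nu_0}|x-z|\quad\text{for all }z\in\R^j.
\end{equation}

\medskip\noindent\emph{Step 4: a contradiction.} If $j=1$, let $\nu_0$ be uniform on $[-1,1]$. We have $\int_{-1}^1|x-z|\,dz\le1+x^2$, with equality for $|x|\le1$. Integrate the second inequality of Eq.~\eqref{eq:model} over $z\in[-1,1]$ and use the first. It follows that equality holds for every such $z$. The piecewise linear function $z\mapsto\E_\nu|x-z|$ would then equal $(1+z^2)/2$ on $[-1,1]$, which is impossible.

If $j\ge2$, let $\nu_0$ be uniform on the unit sphere. Taking $z=0$ gives $\E_\nu|x|\ge1\ge\E_\nu|x|^2$, so $\nu$ is supported on this sphere. The two sides of the second inequality then have the same average over $z$ in the sphere. Hence $z\mapsto\E_\nu|x-z|$ is constant there. But this function is not differentiable along the sphere at a support point of $\nu$, a contradiction.

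This proves the first assertion. The points joined to a given point by at least two minimizing geodesics are dense in its cut locus \citep{bi77}, which gives the second. \qed

\subsection{Proof of Corollary~\ref{cor:cap}}

A cap of radius greater than $\pi/2$ has two antipodal interior points, so Theorem~\ref{thm:cut} applies. For the hemisphere $\{y_{q+1}\ge0\}$, let $\mathcal U$ be the closed unit ball of $\R^q$, and put
\[
\psi(u)=(u,\sqrt{1-|u|^2}),\qquad \cL(u,y)=\arccos^2\ip{\psi(u)}y=d^2\{\psi(u),y\}.
\]
The inner product is concave in $u$. The function $\arccos^2$ is decreasing and convex, since its derivative at $\cos\theta$ is $-2\theta/\sin\theta$. So $\cL$ is convex in $u$. Reflecting a point into the hemisphere does not increase its distance to any response, so $\inf_u\E_P\cL(u,Y)=\min M_P$. The surrogate is therefore consistent on the hemisphere and on its subsets. \qed

\subsection{Proof of Theorem~\ref{thm:sphere}}

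On $\Sph^q$ we have $d^2(\omega,y)=(\pi-r)^2$ with $r=d(y,-\omega)$. As a function of $y$, this is Lipschitz and is smooth away from $-\omega$. In the coordinates used below, its derivatives of order $q+2$ satisfy
\begin{equation}\label{eq:deriv}
|\partial_y^{q+2}d^2(\omega,y)|\le C\,d(y,-\omega)^{-(q+1)}.
\end{equation}
Constants in this proof depend only on $q$.

\subsubsection{Upper Bound on the Sphere}

\emph{An expansion of the squared distance.} Project the facets of a cube radially onto $\Sph^q$, and subdivide each facet dyadically. This gives nested Borel partitions $\mathcal I_0,\mathcal I_1,\dots$, where $\mathcal I_j$ has $O(2^{jq})$ cells. For $I\in\mathcal I_j$, let $r_I$ be its distance from $-\omega$. Approximate $d^2(\omega,\cdot)$ on $I$ by a Taylor polynomial of degree $q+1$ in the facet coordinates if $r_I\ge2^{-j}$, and by a constant otherwise. By Eq.~\eqref{eq:deriv}, the uniform error on $I$ is at most $C2^{-j}(1+2^jr_I)^{-(q+1)}$. These bounds sum to at most $C2^{-j}$ over $\mathcal I_j$.

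Rescale the coordinates on $I$ to $[0,1]^q$. For a multi-index $\kappa$ with $|\kappa|\le q+1$, let $\phi_{I,\kappa}$ equal the corresponding monomial on $I$ and zero elsewhere. Taking differences of successive approximations gives the uniformly convergent expansion
\begin{equation}\label{eq:expand}
d^2(\omega,y)=\sum_{j\ge0}\sum_\kappa\sum_{I\in\mathcal I_j}c_{I,\kappa}(\omega)\phi_{I,\kappa}(y),
\qquad \sup_\omega\sum_{I\in\mathcal I_j}|c_{I,\kappa}(\omega)|\le C2^{-j}.
\end{equation}
For each pair $(j,\kappa)$, the functions $\phi_{I,\kappa}$ are nonnegative and sum to at most one.

\medskip\noindent\emph{The loss.} Fix an integer $J\ge1$, and put $\eta=2^{-J(q+1)}$. For each $\phi_{I,\kappa}$ of level $j\le J$, use one output $u$ with loss $\{u-\phi_{I,\kappa}(y)\}^2$.

For $j>J$ and each $\kappa$, enumerate the functions $\phi_{I,\kappa}$ as $\phi_1,\dots,\phi_m$, and put $\phi_0=1-\sum_{i\ge1}\phi_i$. Use $n_j=\lfloor2^{Jq-(j-J)/2}\rfloor$ outputs, with loss
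\[
\sum_{l=1}^{n_j}\sum_{i=0}^m\phi_i(y)\,\rho_{l/(n_j+1)}(i-u_l),
\qquad \rho_\tau(t)=\max\{\tau t,(\tau-1)t\}.
\]
Let $\cL$ be the sum of all these losses. It is convex and nonnegative, and it has at most $C2^{Jq}$ outputs.

Under $P$, the optimal value of a coarse output is $\E_P\phi_{I,\kappa}$. The optimal values of a fine output $u_l$ are the $l/(n_j+1)$-quantiles of the distribution on $\{0,\dots,m\}$ with masses $\E_P\phi_i$. They form a closed interval with integer endpoints.

\medskip\noindent\emph{The decoder.} Round each coarse output to the nearest multiple of $\eta$, and each fine output to the nearest integer. Call a distribution \emph{compatible} with the rounded vector if its coarse expectations are within $\eta$ of the rounded coarse outputs, and the rounded fine outputs are quantiles for it at the respective levels. Let $\psi$ return a mean of some compatible distribution, or a fixed point if there is none. The expected loss is coercive, so any minimizing sequence for $P$ approaches the set of minimizers. Hence $P$ is eventually compatible along it.

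Suppose that $P$ and $Q$ are compatible with the same vector. Their coarse expectations differ by at most $2\eta$. At a fine level, their distributions on $\{0,\dots,m\}$ share a quantile at each level $l/(n_j+1)$. None of these levels can then lie strictly between the values of the two distribution functions at any point. So the distribution functions differ by at most $1/(n_j+1)$, and $|\E_P\phi_i-\E_Q\phi_i|\le2/(n_j+1)$. By Eq.~\eqref{eq:expand},
\[
\sup_\omega|M_P(\omega)-M_Q(\omega)|\le C\eta+C\sum_{j>J}2^{-j}\,2^{-Jq+(j-J)/2}\le C\eta.
\]
Every mean of $Q$ is thus a $C\eta$-mean of $P$. Choosing the least $J$ with $C\eta\le\eps$ gives the upper bound.

\subsubsection{Lower Bounds}

Let $\Omega$ be $\Sph^q$ or $\mathrm{SO}(3)$, and let $P$ be the uniform distribution, for which $M_P$ is constant. For a bounded function $\delta$ with $\int\delta\,dP=0$, put
\[
\mathcal T\delta(\omega)=\int d^2(\omega,y)\delta(y)\,P(dy).
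\]
Suppose that a surrogate with $N$ outputs is $\eps$-accurate, where $\eps>0$. We claim that
\begin{equation}\label{eq:codim}
\|\mathcal T\delta\|_\infty\le2\eps\|\delta\|_\infty
\quad\text{on a subspace of codimension at most }N+1.
\end{equation}
Choose a measurable map $\rho\colon\Omega\to\Omega$ with finite range, whose fibers have positive measure, such that $|d^2\{\omega,\rho(y)\}-d^2(\omega,y)|\le\eps/2$ for all $\omega$ and $y$. Apply Lemma~\ref{lem:flat} to the image of $P$ under $\rho$. Impose the $N+1$ conditions $\int b_{\rho(y)}\delta(y)\,P(dy)=0$ and $\mathcal T\delta(\omega_0)=0$. If $\|\delta\|_\infty\le1$, then $\omega_0$ is an $\eps$-mean of the images of $(1\pm\delta)P$, and so a $2\eps$-mean of $(1\pm\delta)P$. Since $M_P$ is constant, $|\mathcal T\delta|\le2\eps$, as claimed.

\medskip\noindent\emph{The sphere.} Fix a bounded function $\chi$ on the unit ball of $\R^q$ that is orthogonal to all polynomials of degree at most $q+1$ and has $c_0=\int|x|\chi(x)\,dx>0$. It exists because $|x|$ is not a polynomial. Let $R>2$ be a large constant. Choose $N+2$ points $z_i$ at mutual distances at least $Rh$, where $h=cR^{-1}(N+2)^{-1/q}$. Define $\delta_i$ by
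\[
\int f\delta_i\,dP=h^q\int f(\exp_{z_i}hx)\chi(x)\,dx\quad\text{for all continuous }f.
\]
The $\delta_i$ have mean zero and disjoint supports, and $\|\delta_i\|_\infty\le C$. Since $d^2(-z_i,\exp_{z_i}hx)=(\pi-h|x|)^2$, we have $\mathcal T\delta_i(-z_i)=-2\pi c_0h^{q+1}$. By Eq.~\eqref{eq:deriv}, the vanishing moments and the separation of the points,
\[
\sum_{i\ne l}|\mathcal T\delta_i(-z_l)|\le Ch^{2q+2}\sum_{i\ne l}d(z_i,z_l)^{-(q+1)}\le CR^{-(q+1)}h^{q+1}.
\]
Fix $R$ so that this is at most $\pi c_0h^{q+1}$. The subspace in Eq.~\eqref{eq:codim} contains some $\delta=\sum_it_i\delta_i$ with $\max_i|t_i|=|t_l|=1$. Then $\pi c_0h^{q+1}\le|\mathcal T\delta(-z_l)|\le C\eps$. Hence $N+2\ge c\,\eps^{-q/(q+1)}$, which completes (i).

\medskip\noindent\emph{The rotation group.} Under $P$, the rotation angle has density $(1-\cos\theta)/\pi$ on $[0,\pi]$. The character of the irreducible representation of dimension $2l+1$ satisfies $\chi_l(\theta)(1-\cos\theta)=\cos l\theta-\cos(l+1)\theta$. For $l\ge1$, the operator $\mathcal T$ therefore acts on the $(2l+1)^2$ matrix coefficients of this representation by the scalar
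\[
\frac1{(2l+1)\pi}\int_0^\pi\theta^2\{\cos l\theta-\cos(l+1)\theta\}\,d\theta
=\frac{2(-1)^l}{2l+1}\Big\{\frac1{l^2}+\frac1{(l+1)^2}\Big\}.
\]
Let $\mathcal H$ be the span of the coefficients with $1\le l\le L$, where $L$ is least such that $m=\dim\mathcal H\ge2(N+1)$. Then $m\asymp L^3\asymp N+1$, and $\|\mathcal T\delta\|_2\ge cm^{-1}\|\delta\|_2$ on $\mathcal H$, with norms in $L^2(P)$.

The subspace in Eq.~\eqref{eq:codim} meets $\mathcal H$ in dimension at least $m/2$. Let $\delta$ be a standard Gaussian element of this intersection. By the invariance of $\mathcal H$, the variance of $\delta(y)$ is at most $m$ for every $y$. Along geodesics, elements of $\mathcal H$ are trigonometric polynomials of degree at most $L$. By Bernstein's inequality, $\|\delta\|_\infty$ is thus at most twice the maximum of $|\delta|$ over a net of $O(m)$ points. A union bound shows that, with positive probability, $\|\delta\|_\infty\le C\sqrt{m\log m}$ and $\|\delta\|_2\ge c\sqrt m$. Eq.~\eqref{eq:codim} now gives $\eps\ge c/(m\sqrt{\log m})$, which proves (ii). \qed

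\end{document}
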